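# ON THE LIMIT LAWS OF EMPIRICAL PROCESSES WHEN THE SAMPLE SIZE DEPENDS ON THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The theorem of Pyke and Sen on the empirical process with random sample size $N_\nu$ requires $N_\nu/\nu$ to converge in probability. Assuming only convergence in law to a positive variable, we determine all possible limit laws, for i.i.d. observations and any countable Donsker class. They are the laws that vanish on the polar sets of an Ornstein–Uhlenbeck process, and each is attained by stopping times. Each is the law of the usual Gaussian limit plus a random Cameron–Martin shift. For a given limit law of $N_\nu/\nu$, the expected length of the shift needed in the worst case is the same for all classes and all dimensions: it equals the largest limiting bias of one standardized sum.

---

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with a common law $Q$. Let $\mathcal F\subset L^2(Q)$ be a countable, pointwise bounded class of functions with mean zero, not all null. Define

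$$W_n(f)=n^{-1/2}\sum_{i=1}^n f(X_i),\qquad \|w\|=\sup_{f\in\mathcal F}|w(f)|. \tag{1.1}$$

We assume throughout that $\mathcal F$ is a Donsker class, so that $W_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian element $W$. Convergence in law is understood as in van der Vaart and Wellner (1996).

In the leading example, the $X_i$ are $p$-vectors whose distribution function (df) $G$ has uniform marginals, and $\mathcal F$ consists of the functions $1_{[0,t]}-G(t)$ with $t\in[0,1]^p$ rational. Then $\|W_n\|$ is the Kolmogorov supremum. We call this *the df case*.

Let $\{N_\nu\}$ be positive integer-valued random variables on the same probability space as the observations, and let $\xi$ be a positive random variable on that space. Extending Pyke (1968), Sen (1971) proved in the df case that $W_{N_\nu}$ converges in law to $W$ if

$$N_\nu/(\nu\xi)\to1\quad\text{in probability}. \tag{1.2}$$

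The scalar versions go back to Anscombe (1952) and Blum, Hanson and Rosenblatt (1963). For Donsker classes, see van der Vaart and Wellner (1996, Section 3.5).

Condition (1.2) excludes such common rules as sampling from $\nu$ up to $2\nu$ observations and stopping at the first significant result. We replace it by

$$N_\nu/(\nu\xi)\to\eta\quad\text{in law},\qquad 0<\eta<\infty, \tag{1.3}$$

and put no restriction on how $N_\nu$ depends on the observations. Whenever $\log(N_\nu/\nu)$ is tight, (1.3) holds along subsequences. If the joint limit of $N_\nu/\nu$ and the partial sum process is known, the limit of $W_{N_\nu}$ follows by substitution; see Durrett and Resnick (1977). Our questions are which laws can arise, and how far they can be from that of $W$.

Let $L_{\mathcal F}$ be the closed linear span of $\mathcal F$ in $L^2(Q)$, and put

$$h_g(f)=\int fg\,dQ,\qquad H=\{h_g:g\in L_{\mathcal F}\},\qquad |h_g|_H=\|g\|_{L^2(Q)}. \tag{1.4}$$

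This is the Cameron–Martin space of $W$. Its elements are the drifts that $W_n$ acquires under local alternatives. The closure $\mathbb B$ of $H$ in $\ell^\infty(\mathcal F)$ is separable and carries the law $\gamma$ of $W$.

Let $K$ be a Brownian motion in $\mathbb B$ with $K(1)$ distributed as $W$, and let $B$ be a standard real Brownian motion. The associated stationary Ornstein–Uhlenbeck processes are

$$Z_s=e^{-s/2}K(e^s),\qquad U_s=e^{-s/2}B(e^s),\qquad s\in\mathbb R. \tag{1.5}$$

Finally, let

$$b(\eta)=\sup E\,U_\tau,\qquad \beta_T=E\max_{0\le s\le\log T}U_s. \tag{1.6}$$

The supremum is over all joint laws of $(U,\tau)$ for which $\tau$ is distributed as $\log\eta$ and $U_\tau$ is integrable. Thus $b(\eta)\in[0,\infty]$ is the largest limiting bias that (1.3) permits in a single standardized sum. It involves neither $Q$ nor $\mathcal F$.

If $1\le\eta\le T$, then $b(\eta)\le\beta_T$. The Sudakov–Fernique comparison with Brownian motion gives $\beta_T\le\{(2/\pi)\log T\}^{1/2}$, and it is well known that $\beta_T\sim(2\log\log T)^{1/2}$ as $T\to\infty$.

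**Theorem 1.** *Under (1.3), every subsequence of $\{W_{N_\nu}\}$ has a further subsequence that converges in law to a probability measure on $\mathbb B$.*

*(i) Every such limit is the law of $W+h$, where $h$ is a random element of $H$, in general dependent on $W$, and*

$$E|h|_H\le b(\eta). \tag{1.7}$$

*(ii) The bound is exact for every $Q$, $\mathcal F$ and law of $\eta$. That is, for each $b'<b(\eta)$, there are sample sizes with $N_\nu/\nu\to\eta$ in law such that $W_{N_\nu}$ converges in law and every representation of the limit as $W+h$ has $E|h|_H>b'$. These sample sizes may be randomized and need not be stopping times.*

*(iii) If $1\le\eta\le T$, every limit also has a representation in which*

$$P\{|h|_H>\beta_T+x\}\le2e^{-x^2/8},\qquad x\ge0. \tag{1.8}$$

For $\eta=1$ we have $b(\eta)=0$, and (i) gives Sen's theorem. In general, a data-dependent sample size acts on the limit like a random local alternative whose size does not grow with the dimension.

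In the df case, $\|h\|\le\frac12|h|_H$. Hence the mean of the limiting Kolmogorov supremum changes by at most $\frac12b(\eta)$, for every $p$ and $G$. An estimate of $\|W_k-W_n\|$, as in Sen's proof, cannot show this. For a fixed ratio $k/n\ne1$, that quantity is of the order of $E\|W\|$, which is unbounded in $p$.

The next theorem identifies the limits. A Borel set $A\subset\mathbb B$ is *polar* if, almost surely, $Z_s\notin A$ for all $s$.

**Theorem 2.** *For a Borel probability measure $\mu$ on $\mathbb B$, the following are equivalent.*

*(a) $W_{N_\nu}$ converges in law to $\mu$ along a subsequence, for some sample sizes with $\log(N_\nu/\nu)$ tight.*

*(b) $\mu$ vanishes on all polar sets.*

*(c) There are non-randomized stopping times $N_\nu\ge\nu$ of the sequence $\{X_i\}$ such that $N_\nu/\nu$ converges in law to a finite variable and $W_{N_\nu}$ converges in law to $\mu$.*

For Gaussian limits the criterion becomes explicit. For a unit vector $g\in L_{\mathcal F}$ and a real $a$, let $\gamma_{g,a}$ be the law of $W+\{a-W(g)\}h_g$. This is the law of $W$ conditioned on $W(g)=a$.

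**Theorem 3.** *A Gaussian measure on $\mathbb B$ satisfies the conditions of Theorem 2 if and only if it is equivalent to $\gamma$ or to one of the measures $\gamma_{g,a}$.*

The last theorem transfers sequential boundaries for a normal mean to nonlinear statistics. Let $\phi:\ell^\infty(\mathcal F)\to\mathbb R$ be Lipschitz for $\|\cdot\|$, with each $\phi(W_k)$ measurable. Let $\sigma>0$ satisfy $|\phi(w+h)-\phi(w)|\le\sigma|h|_H$ for $w\in\mathbb B$ and $h\in H$. For the Kolmogorov supremum, $\sigma=\frac12$. Write $z_\alpha$ for the upper $\alpha$-point of the standard normal law.

**Theorem 4.** *Let $0<\alpha<\frac12$ and $1\le T<\infty$. Suppose that $c$ is continuous and that $P\{B(u)>u^{1/2}c(u)\text{ for some }u\in[1,T]\}\le\alpha$. Then*

$$\limsup_{\nu\to\infty}P\big\{\phi(W_k)>E\phi(W)+\sigma[c(k/\nu)+z_\alpha^{-1}]\ \text{ for some }\nu\le k\le\nu T\big\}\le\alpha. \tag{1.9}$$

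*In the df case, this also holds with $T=\infty$.*

Manole and Ramdas (2023) obtain finite-sample time-uniform bounds for convex statistics, and Cai, Hu and Ramdas (2026) obtain asymptotic ones for $p=1$. Both divide the sample sizes into geometric blocks. The bound (1.9) is asymptotic, but it needs neither blocks nor convexity, and it leaves the leading term $E\phi(W)$ unchanged. All four theorems concern a fixed class; no uniformity in $p$ is claimed for the speed of convergence.

Where Sen used a submartingale inequality, we use a Gaussian comparison, Lemma 2.1. Its version without positive parts is due to Chevet (1978) and Gordon (1985) for norms, and to Khaoulani (1992) for Lipschitz functions. We strengthen it to the increasing convex order by centering the interpolation.

Functionals of the type $b(\eta)$ go back to Fernique (1976), and transport along $H$ was studied by Feyel and Üstünel (2004). For polar sets on Wiener space, see Fukushima (1984). Theorem 2 is related to the embedding theorems of Rost (1971) and Falkner (1980), but is proved here by a direct separation argument. The lemmas are collected in section 2, and the theorems are proved in sections 3 to 5.

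**2. Preliminary results.** Standard facts on Gaussian measures are used as in Bogachev (1998).

Orthonormalizing $\mathcal F$ gives a finite or infinite basis $\{g_j\}$ of $L_{\mathcal F}$. Each $g_j$ is a finite linear combination of members $f$ of $\mathcal F$; let $\ell_j(w)$ be the same combination of the values $w(f)$. The continuous functionals $\ell_j$ separate the points of $\mathbb B$. An element $w\in\mathbb B$ lies in $H$ if and only if $\sum\ell_j(w)^2<\infty$, and this sum is then $|w|_H^2$. The processes $\ell_j(Z)$ are independent copies of $U$, and

$$W=\sum_j\ell_j(W)\,h_{g_j},\quad\text{with convergence in }L^1(\mathbb B). \tag{2.1}$$

We write $\ell^d=(\ell_1,\dots,\ell_d)$, and $\gamma_d$ for the standard normal law on $\mathbb R^d$.

By Dudley and Philipp (1983), after enlarging the probability space we may choose $K$ so that $n^{-1/2}\max_{k\le n}\|k^{1/2}W_k-K(k)\|\to0$ in probability. Hence, for every finite $T$,

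$$\max_{\nu/T\le k\le\nu T}\|W_k-Z_{\log k}\|\to0\quad\text{in probability}. \tag{2.2}$$

In the df case, by Philipp and Pinzur (1980), $K$ may be chosen so that

$$\|W_k-Z_{\log k}\|\to0\quad\text{almost surely}. \tag{2.3}$$

Let $\mathcal L$ be the set of functions $\phi$ on $\mathbb B$ that are Lipschitz for $\|\cdot\|$ and satisfy

$$E\phi(W)=0,\qquad |\phi(w+h)-\phi(w)|\le|h|_H\quad(w\in\mathbb B,\ h\in H).$$

**Lemma 2.1.** *For every $\phi\in\mathcal L$, every countable $S\subset\mathbb R$ and every $c:S\to\mathbb R$,*

$$E\sup_{s\in S}\{\phi(Z_s)-c(s)\}^+\le E\sup_{s\in S}\{U_s-c(s)\}^+. \tag{2.4}$$

*Proof.* By monotone convergence, we may take $S=\{s_1,\dots,s_m\}$. Put $\zeta_i=\ell^d(Z_{s_i})$ and $r_{ij}=EU_{s_i}U_{s_j}$, so that $\operatorname{Cov}(\zeta_i,\zeta_j)=r_{ij}I$ and $r_{ii}=1$.

By (2.1), it suffices to prove (2.4) with $\psi(\zeta_i)$ in place of $\phi(Z_{s_i})$, where $\psi$ is 1-Lipschitz on $\mathbb R^d$ and $\int\psi\,d\gamma_d=0$. After smoothing and recentering, we may assume that $\psi$ has bounded continuous second derivatives.

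For $\lambda>0$, define a smooth maximum, as in Chatterjee (2005), by

$$\Psi(y)=\lambda^{-1}\log\Big(1+\sum_{i=1}^me^{\lambda(y_i-c(s_i))}\Big).$$

With $q_i=\partial_i\Psi>0$ and $q_0=1-\sum_{i\ge1}q_i>0$, its second derivatives are $\Psi_{ij}=\lambda(q_i\delta_{ij}-q_iq_j)$.

Let $V,V'$ have law $\gamma_d$, and take $Z,U,V,V'$ independent. For $0\le\theta\le\pi/2$, set

$$A_i=\zeta_i\sin\theta+V\cos\theta,\qquad A'=V'\sin\theta+V\cos\theta,$$

$$y_i(\theta)=\psi(A_i)-E\{\psi(A')\mid V\}+U_{s_i}\cos\theta. \tag{2.5}$$

Then $y_i(0)=U_{s_i}$ and $y_i(\pi/2)=\psi(\zeta_i)$. Write $a_i=\nabla\psi(A_i)$, $\bar a=E\{\nabla\psi(A')\mid V\}$ and $\kappa=\sin\theta\cos\theta$. A dot denoting differentiation in $\theta$, we have

$$\frac{d}{d\theta}E\Psi(y)=\sum_iE\,q_i\{a_i\cdot\dot A_i-\nabla\psi(A')\cdot\dot A'-U_{s_i}\sin\theta\}. \tag{2.6}$$

We apply Gaussian integration by parts to each term. The covariances needed are

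$$\operatorname{Cov}(\dot A_i,A_j)=\kappa(r_{ij}-1)I,\qquad \operatorname{Cov}(\dot A',A')=0,$$

$$\operatorname{Cov}(\dot A',A_j)=\operatorname{Cov}(\dot A_i,V\cos\theta)=\operatorname{Cov}(\dot A',V\cos\theta)=-\kappa I.$$

Since $\dot A_i$ is independent of $A_i$, and $\dot A'$ of $A'$, no second derivative of $\psi$ appears. Also, $y$ does not depend on $V'$, and the gradient of $E\{\psi(A')\mid V\}$ with respect to $V\cos\theta$ is $\bar a$. The three terms of (2.6) therefore contribute $\kappa\sum_{i,j}E[\Psi_{ij}\,\cdot\,]$ applied, respectively, to

$$(r_{ij}-1)\,a_i\cdot a_j+a_i\cdot\bar a,\qquad \bar a\cdot a_j-|\bar a|^2,\qquad -r_{ij}.$$

The sum of these expressions is

$$k_{ij}=r_{ij}(a_i\cdot a_j-1)-(a_i-\bar a)\cdot(a_j-\bar a).$$

As $|a_i|\le1$, we have

$$k_{ii}\le0,\qquad k_{ii}+k_{jj}-2k_{ij}=2(1-r_{ij})(a_i\cdot a_j-1)\le0.$$

Consequently,

$$\sum_{i,j}\Psi_{ij}k_{ij}=\lambda q_0\sum_iq_ik_{ii}+\frac\lambda2\sum_{i,j}q_iq_j(k_{ii}+k_{jj}-2k_{ij})\le0.$$

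Thus $E\Psi(y(\pi/2))\le E\Psi(y(0))$, and $\lambda\to\infty$ gives (2.4). Q.E.D.

By continuity of paths, (2.4) also holds when $S$ is an interval and $c$ is continuous. Taking $c=-x$, subtracting $x$ and letting $x\to\infty$, we obtain

$$E\max_{0\le s\le\log T}\phi(Z_s)\le\beta_T,\qquad\phi\in\mathcal L. \tag{2.7}$$

**Lemma 2.2.** *If (1.3) holds along a subsequence, then along a further subsequence $W_{N_\nu}$ converges in law to $Z_\tau$, where $\tau$ is defined jointly with $Z$ and is distributed as $\log\eta$. Conversely, for every real variable $\tau$ defined jointly with $Z$, there are randomized sample sizes with $N_\nu/\nu\to e^\tau$ and $W_{N_\nu}\to Z_\tau$ in law.*

*Proof.* Regard $Z^\nu=Z_{\cdot+\log\nu}$ as an element of $C(\mathbb R,\mathbb B)$, with locally uniform convergence. For fixed $t$, replacing $K(\cdot)$ by $K(\cdot)-K(t)$ changes $Z^\nu$ by an amount tending to zero. Hence $Z^\nu$ is asymptotically independent of the restriction of $K$ to $[0,t]$.

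For any event $A$, the variable $P(A\mid K)$ can be approximated in $L^1$ by functions of such restrictions. So $\{Z^\nu\}$ is mixing in the sense of Rényi (1958), and $(Z^\nu,\xi)$ converges in law to an independent pair. By stationarity, $\tilde Z^\nu=Z^\nu_{\cdot+\log\xi}$ converges in law to $Z$.

Put $\tau_\nu=\log\{N_\nu/(\nu\xi)\}$. The pairs $(\tilde Z^\nu,\tau_\nu)$ are tight, so they converge along a further subsequence to a pair $(Z,\tau)$. Since $\log(N_\nu/\nu)$ is tight, (2.2) gives $\|W_{N_\nu}-\tilde Z^\nu_{\tau_\nu}\|\to0$ in probability. The first assertion follows from the continuity of evaluation.

For the converse, use the conditional law of $\tau$ given $Z$ to draw $\tau_\nu$ such that $(Z^\nu,\tau_\nu)$ is distributed as $(Z,\tau)$. Take $N_\nu=\lceil\nu e^{\tau_\nu}\rceil$ and apply (2.2). Q.E.D.

For a Borel set $A\subset\mathbb B$, let

$$C(A)=P\{Z_s\in A\text{ for some }s\in[0,1]\}.$$

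The event is analytic, and hence measurable after completion. By stationarity, $A$ is polar if and only if $C(A)=0$.

**Lemma 2.3.** *(i) If $C(A)>0$, then for every integer $n\ge1$,*

$$P\{Z_s\notin A\text{ for all }s\in[0,2n]\}\le\frac{3}{n\,C(A)}. \tag{2.8}$$

*(ii) If a probability measure $\mu$ vanishes on polar sets, then*

$$\delta(u)=\inf\{C(A):\mu(A)\ge u\}>0,\qquad0<u\le1. \tag{2.9}$$

*Proof.* Let $\chi_j$ be the indicator of a visit to $A$ during $[2j,2j+1]$. By the Hermite expansion, the transition operator of $Z$ over a time $t$ has norm $e^{-t/2}$ on the functions of mean zero in $L^2(\gamma)$. The Markov property then gives

$$\operatorname{Cov}(\chi_i,\chi_j)\le e^{1/2-|i-j|}\,C(A),\qquad i\ne j.$$

So $\chi_0+\dots+\chi_{n-1}$ has mean $nC(A)$ and variance at most $3nC(A)$. Chebyshev's inequality yields (2.8).

If $\delta(u)=0$, choose $A_n$ with $\mu(A_n)\ge u$ and $C(A_n)\le2^{-n}$. By subadditivity, $\limsup A_n$ is polar. Its $\mu$-measure is at least $u$, a contradiction. Q.E.D.

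**3. The proof of Theorem 1.** By Lemma 2.2, convergent subsequences exist, and each limit $\mu$ is the law of some $Z_\tau$ with $\tau$ distributed as $\log\eta$. Let $\mu_d$ be the law of $\ell^d(Z_\tau)$.

*Part (i).* Suppose first that $b(\eta)<\infty$. We show that

$$E\phi(Z_\tau)\le b(\eta)\quad\text{for all bounded }\phi\in\mathcal L. \tag{3.1}$$

Divide $[-L,L)$ into equal intervals $I_1,\dots,I_m$ with left endpoints $s_1,\dots,s_m$. Let $I_0$ be the complement of $[-L,L)$, and put $\pi_i=P\{\tau\in I_i\}$. For any real $c_1,\dots,c_m$, Lemma 2.1 gives

$$\begin{aligned}\sum_{i=1}^mE\{\phi(Z_{s_i});\tau\in I_i\}&\le E\max_i\{\phi(Z_{s_i})-c_i\}^++\sum_{i=1}^m\pi_ic_i\\&\le E\max_i\{U_{s_i}-c_i\}^++\sum_{i=1}^m\pi_ic_i.\end{aligned} \tag{3.2}$$

By Kantorovich duality [Villani (2009, Theorem 5.10)], the infimum of the last expression over the $c_i$ equals

$$\sup_JE\{U_{s_J};J\ne0\}, \tag{3.3}$$

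where $J$ ranges over variables defined jointly with $U$ such that $P\{J=i\}=\pi_i$ for $0\le i\le m$.

Fix such a $J$. For each $i$ with $\pi_i>0$, let $\tau^{(i)}$ be independent of $(U,J)$ and have the conditional law of $\tau$ given $\tau\in I_i$. Then $\tau'=\tau^{(J)}$ is distributed as $\log\eta$. If $\pi_0>0$, the variable $U_{\tau^{(0)}}$ is standard normal, so in all cases $E\{|U_{\tau'}|;J=0\}\le\pi_0^{1/2}$. Hence $U_{\tau'}$ is integrable, and (3.3) is at most

$$b(\eta)+\pi_0^{1/2}+E\max_{1\le i\le m}\sup_{s\in I_i}|U_s-U_{s_i}|.$$

Letting $m\to\infty$ and then $L\to\infty$ in (3.2) proves (3.1).

Apply (3.1) to centered, bounded 1-Lipschitz functions of $\ell^d$. By the Kantorovich–Rubinstein theorem, $\mu_d$ and $\gamma_d$ have a coupling with expected Euclidean distance at most $b(\eta)$. Using conditional laws given $\ell^d$, extend it to a coupling $\Gamma_d$ of $\mu$ and $\gamma$.

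The measures $\Gamma_d$ have fixed marginals, so they have a weak limit point $\Gamma$. (If $H$ is finite dimensional, take the last $\Gamma_d$.) Let $(V,W)$ have law $\Gamma$. By lower semicontinuity, $E|\ell^d(V-W)|\le b(\eta)$ for each $d$. By monotone convergence, $h=V-W$ lies in $H$ almost surely and satisfies (1.7).

If $b(\eta)=\infty$, we need only a representation with $h\in H$. For each integer $k$ such that $E_k=\{k\le\tau<k+1\}$ has positive probability, Lemma 2.1 gives

$$E\{\phi(Z_\tau)\mid E_k\}\le P(E_k)^{-1}\,E\max_{0\le s\le1}U_s^+<\infty,\qquad\phi\in\mathcal L.$$

The preceding construction couples the conditional law of $Z_\tau$ given $E_k$ with $\gamma$, with a difference in $H$. Mixing these couplings with weights $P(E_k)$ completes the proof of (i).

*Part (ii).* Choose $(U,\tau)$ as in (1.6) with $EU_\tau>b'$. Let $Z'$ be an independent copy of $Z$. The process

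$$Z=Z'+\{U-\ell_1(Z')\}h_{g_1}$$

has the same law as $Z'$, and $\ell_1(Z)=U$. Lemma 2.2 provides sample sizes with $N_\nu/\nu\to\eta$ and $W_{N_\nu}\to Z_\tau$ in law. If $W+h$ has the law of $Z_\tau$, then

$$E|h|_H\ge E\ell_1(h)=E\ell_1(Z_\tau)=EU_\tau>b'.$$

*Part (iii).* Put $t_k=(2k\log2)^{1/2}$ and $R_k=\beta_T+2t_k$. For a nonempty closed set $A\subset\mathbb R^d$, let $\Delta$ be the distance from $A$. We claim that

$$\mu_d(A)>2^{-k}\quad\text{implies}\quad\gamma_d\{\Delta>R_k\}\le2^{-k}. \tag{3.4}$$

Let $M=\max_{0\le s\le\log T}\{-\Delta(\ell^d(Z_s))\}$. By (2.7), $EM\le\beta_T-\int\Delta\,d\gamma_d$. Gaussian concentration gives $P\{M\ge EM+t_k\}\le2^{-k}$, whereas $P\{M\ge0\}\ge\mu_d(A)>2^{-k}$. Therefore $\int\Delta\,d\gamma_d<\beta_T+t_k$. Concentration applied to $\Delta$ now proves (3.4).

We couple $\mu_d$ and $\gamma_d$ in stages. Before stage $k\ge1$, the parts not yet coupled have mass $2^{1-k}$; call their normalizations $\mu'$ and $\gamma'$. By (3.4),

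$$\mu'(A)\le\gamma'\{\Delta\le R_k\}+\tfrac12$$

for every nonempty closed $A$. By Strassen (1965, Theorem 11), this inequality yields a coupling of $\mu'$ and $\gamma'$ under which the distance is at most $R_k$ with probability at least $\frac12$. We use it to couple exactly half of the remaining mass within distance $R_k$.

In the resulting coupling, the distance exceeds $R_k$ with probability at most $2^{-k}$, for every $k$. These bounds persist in the weak limit $d\to\infty$, taken as in part (i). If $2t_k\le x<2t_{k+1}$ with $k\ge0$, then $2^{-k}\le2e^{-x^2/8}$, which gives (1.8). Q.E.D.

**4. The proof of Theorem 2.** Clearly (c) implies (a). If (a) holds, Lemma 2.2 with $\xi=1$ shows that $\mu$ is the law of some $Z_\tau$, and (b) follows. It remains to deduce (c) from (b).

Let $\mathcal J$ be the set of probability measures on $[0,\infty)\times\mathbb B$ that are limits in law, along the full sequence, of

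$$(\log(N_\nu/\nu),\,W_{N_\nu})$$

for some finite non-randomized stopping times $N_\nu\ge\nu$. Convergence in law to a separable limit is equivalent to convergence in the bounded Lipschitz distance [van der Vaart and Wellner (1996, Section 1.12)]. A diagonal choice therefore shows that $\mathcal J$ is weakly closed.

The set $\mathcal J$ is also convex. Let two sequences of stopping rules have limits $\Lambda'$ and $\Lambda''$. Fix an integer $r$ and a set $D$ with $0<Q(D)<1$. Apply the first or the second rule to $X_{r+1},X_{r+2},\dots$, according as an even or an odd number of $X_1,\dots,X_r$ lie in $D$. The first $r$ observations contribute negligibly to the empirical process, so the limit is

$$p_r\Lambda'+(1-p_r)\Lambda'',\qquad p_r=\tfrac12\{1+(1-2Q(D))^r\}.$$

Since $p_r\to\frac12$, the closed set $\mathcal J$ contains midpoints and is convex. It therefore contains all measurable mixtures of its members.

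Assume (b). With $\delta$ as in (2.9), put

$$\rho(n)=\int_0^1\min\Big\{1,\frac3{n\,\delta(u)}\Big\}\,du. \tag{4.1}$$

By dominated convergence, $\rho(n)\to0$. Let $\mathcal M$ be the set of second marginals of those $\Lambda\in\mathcal J$ that satisfy

$$\Lambda\big((2n,\infty)\times\mathbb B\big)\le\rho(n),\qquad n\ge1. \tag{4.2}$$

This set is convex. It is also closed: if the second marginals of a sequence of such measures converge, then the sequence is tight by (4.2), and its limit points lie in $\mathcal J$ and satisfy (4.2).

It suffices to show that $\mu\in\mathcal M$. If not, the Hahn–Banach theorem gives a bounded Lipschitz function $\phi$ on $\mathbb B$ and an $\varepsilon>0$ with

$$\int\phi\,d\mu'\le\int\phi\,d\mu-2\varepsilon\quad\text{for all }\mu'\in\mathcal M. \tag{4.3}$$

Extend $\phi$ to $\ell^\infty(\mathcal F)$ by $\phi(w)=\inf_j\{\phi(w_j)+L\|w-w_j\|\}$, where $L$ is its Lipschitz constant and $\{w_j\}$ is dense in $\mathbb B$. Then $\phi(W_k)$ is a measurable function of $X_1,\dots,X_k$.

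For $a$ below the $\mu$-essential supremum of $\phi$, define

$$\tau_a=\inf\{s\ge0:\phi(Z_s)>a\},\qquad N_\nu=\nu^2\wedge\inf\{k\ge\nu:\phi(W_k)>a\}. \tag{4.4}$$

By Lemma 2.3, $\tau_a$ is almost surely finite. Let $\tau^\nu_a$ be the same passage time for $Z_{\cdot+\log\nu}$. For each small $\varepsilon'>0$, (2.2) and continuity of paths show that

$$P\{\tau^\nu_{a-\varepsilon'}\le\log(N_\nu/\nu)\le\tau^\nu_{a+\varepsilon'}\}\to1.$$

The nondecreasing process $a\mapsto\tau_a$ has at most countably many fixed discontinuities. At every other level $a$, letting $\varepsilon'\to0$ and using (2.2) again shows that the law of $(\tau_a,Z_{\tau_a})$ belongs to $\mathcal J$.

We now choose the level at random. Let $V$ have law $\mu$, let $\vartheta$ be uniform on $(0,\varepsilon)$, and take $V,\vartheta,Z$ independent. Put $a=\phi(V)-\vartheta$. This level has a density, so it avoids the countable exceptional set. The law $\Lambda$ of $(\tau_a,Z_{\tau_a})$ is thus a mixture of members of $\mathcal J$, and belongs to $\mathcal J$.

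The set $\{\phi>a\}$ has $\mu$-measure at least $u(V)=\mu\{w:\phi(w)\ge\phi(V)\}$. Moreover, $P\{u(V)\le x\}\le x$ for $0\le x\le1$. Since $\delta$ is nondecreasing, (2.8) gives

$$P\{\tau_a>2n\}\le E\min\Big\{1,\frac3{n\,\delta(u(V))}\Big\}\le\rho(n).$$

So $\Lambda$ satisfies (4.2), and the law of $Z_{\tau_a}$ lies in $\mathcal M$. But

$$E\phi(Z_{\tau_a})\ge Ea\ge\int\phi\,d\mu-\varepsilon,$$

contrary to (4.3). Q.E.D.

**5. The proofs of Theorems 3 and 4.**

*Proof of Theorem 3.* For $g=\sum\alpha_jg_j\in L_{\mathcal F}$, choose $n_k\uparrow\infty$ with $\sum_{j>n_k}\alpha_j^2\le4^{-k}$. Set $\ell_g=\lim_k\sum_{j\le n_k}\alpha_j\ell_j$ wherever the limit exists. Almost surely, the limit exists at $Z_s$, locally uniformly in $s$. Orthonormal functions $g$ give independent copies $\ell_g(Z)$ of $U$.

For a unit vector $g$, the process $Z-\ell_g(Z)h_g$ is stationary and independent of $\ell_g(Z)$. If $\tau$ is the first time after $0$ at which $\ell_g(Z)$ equals $a$, then $Z_\tau$ has law $\gamma_{g,a}$. Hence $\gamma_{g,a}$ vanishes on polar sets, as does $\gamma$. This proves sufficiency.

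Conversely, let $\mu$ be a Gaussian limit. By Theorem 1, it is the law of some $V=W+h$. Choose $R$ with $P\{|h|_H>R\}\le\frac14$. For every $d$ and every unit vector $u\in\mathbb R^d$, the normal variable $u\cdot\ell^d(V)$ lies in $[-R-2,R+2]$ with probability at least $\frac12$. Its absolute mean and its standard deviation are therefore at most $v=2(R+2)$. Thus the sequence $\{\ell_j(V)\}$ has a mean vector of Euclidean norm at most $v$, and a covariance operator $\Sigma$ of norm at most $v^2$.

Let $u_i$ and $s_i^2$ be orthonormal eigenvectors and the eigenvalues of the covariance matrix of $\ell^d(V)$. For a unit vector $\theta\in\mathbb R^d$, the function

$$\psi(x)=\sum_{i=1}^d\theta_i\,|u_i\cdot x|$$

is 1-Lipschitz. By the Gaussian Poincaré inequality, $\psi(\ell^d(V))$ and $\psi(\ell^d(W))$ have standard deviations at most $v$ and $1$. They differ by at most $R$ with probability at least $\frac34$. By Chebyshev's inequality, their means differ by at most $R+2v+2$. Centering $\ell^d(V)$ changes the first mean by at most $v$, so

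$$(2/\pi)^{1/2}\Big|\sum_i\theta_i(s_i-1)\Big|\le R+3v+2.$$

As $\theta$ and $d$ are arbitrary and $s_i\le v$, the operator $\Sigma-I$ is Hilbert–Schmidt.

There is consequently an orthonormal basis $\{g'_j\}$ of $L_{\mathcal F}$ such that, under $\mu$, the $\ell_{g'_j}$ are independent normal variables with means $m_j$ and variances $v_j$ satisfying

$$\sum_j\{m_j^2+(v_j-1)^2\}<\infty. \tag{5.1}$$

If two variances vanish, say $v_1=v_2=0$, then $\mu$ is carried by $\{\ell_{g'_1}=m_1,\ \ell_{g'_2}=m_2\}$. This set is polar, because a planar Ornstein–Uhlenbeck process, like planar Brownian motion, does not hit a given point. By Theorem 2, at most one variance can therefore vanish.

Let $\gamma'=\gamma$ if no variance vanishes, and $\gamma'=\gamma_{g'_j,m_j}$ if $v_j=0$. By (5.1) and Kakutani's theorem, $\mu$ and $\gamma'$ are equivalent on the $\sigma$-field generated by the $\ell_{g'_j}$. Each $\ell_i$ is a limit in $L^2(\mu+\gamma')$ of linear combinations of these variables. Hence the two measures are equivalent on the Borel $\sigma$-field. Q.E.D.

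*Proof of Theorem 4.* Let $M=\sup_{0\le s\le\log T}\{U_s-c(e^s)\}$. By hypothesis, $P\{M>0\}\le\alpha$. Write $\Phi$ for the standard normal df. The Gaussian isoperimetric inequality gives $P\{M>x\}\le1-\Phi(z_\alpha+x)$ for $x\ge0$. Therefore

$$EM^+\le\int_{z_\alpha}^\infty\{1-\Phi(y)\}\,dy\le\int_{z_\alpha}^\infty y^{-1}\Phi'(y)\,dy<\alpha/z_\alpha. \tag{5.2}$$

Choose $0<t<1/z_\alpha$ with $EM^+\le\alpha t$. The function $\phi_0=\{\phi-E\phi(W)\}/\sigma$ belongs to $\mathcal L$. By stationarity, Lemma 2.1 and Markov's inequality,

$$P\Big\{\sup_{\nu\le k\le\nu T}[\phi_0(Z_{\log k})-c(k/\nu)]>t\Big\}\le\alpha$$

for every $\nu$. Also,

$$\sup_{\nu\le k\le\nu T}|\phi_0(W_k)-\phi_0(Z_{\log k})|\to0\quad\text{in probability}.$$

This follows from (2.2) if $T<\infty$, and from (2.3) in the df case if $T=\infty$. Since $t<1/z_\alpha$, we obtain (1.9). Q.E.D.
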